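\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\begin{document}
\title{Local versus Global Convergence of the Modified Picard Method
for $Ax-|Bx|=d$ with Singular $B$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified Picard method (MPM) for the new generalized absolute value
equation (NGAVE) converges when $\rho((|A^{-1}||B|)^2)<1$. We ask how far
this condition can be relaxed by using the worst local convergence factor
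instead. For all large $n$ we construct a uniquely solvable NGAVE, with
$B$ of rank five, whose local factor is $O(\log^7 n/n)$ and on which both
the MPM and the generalized Traub method fail from the zero vector. We also
prove a lower bound on the local factor. It shows that each matrix $B$ has
a positive threshold below which the MPM converges globally, and that a
local factor of zero gives finite termination. For integer matrices $B$
with entries bounded by $n$ and rank at most a fixed $r\ge5$, the best
common threshold lies between two negative powers of $n$.
\end{abstract}

\section{Introduction}
We consider the NGAVE
\begin{equation}\label{ngave}
Ax-|Bx|=d,
\end{equation}
with $A,B\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$. Throughout, $A$
is nonsingular and $B\ne0$. The equation was introduced by Wu \cite{Wu}.
For nonsingular $B$, the substitution $z=Bx$ turns it into an ordinary
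absolute value equation (AVE). It is therefore the singular case that
distinguishes the NGAVE from the AVE.

Put $P(x)=A^{-1}(|Bx|+d)$. Kumar and Dhar \cite{KD} proposed the MPM
$x_{k+1}=P(P(x_k))$, together with a generalized Traub method (GTM). They
proved that the MPM converges from every starting point if
\begin{equation}\label{kd}
\rho\big((|A^{-1}||B|)^2\big)<1 .
\end{equation}
A condition of this kind was used earlier for Picard's iteration by Rohn,
Hooshyarbakhsh and Farhadsefat \cite{RHF}.

The left side of \eqref{kd} can be much larger than the actual rate. Call
$x$ \emph{regular} if no nonzero row of $B$ is orthogonal to it. Near a
regular solution $x$, the MPM is affine with iteration matrix $J(x)^2$,
where
\[
J(x)=A^{-1}D(Bx)B,\qquad D(z)=\diag(\sign z).
\]
Every $x$ solves \eqref{ngave} for some $d$. Hence the worst local
convergence factor at regular solutions is $\ell^2$, where
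\[
\ell=\ell(A,B)=\max\{\rho(J(x)):x\text{ regular}\}.
\]
We call $\ell^2$ the \emph{local factor}. Any condition that guarantees
stable convergence for all $d$ implies $\ell\le1$. Thus, up to a constant,
the strongest possible improvement of \eqref{kd} would be a condition
$\ell^2<t$. We prove two results about such conditions.
\begin{itemize}
\item If $B$ has rank $r$, then $\ell<(2n\chi)^{-C_r}$ implies global
convergence. Here $C_r$ depends only on $r$, and $\chi$ measures the linear
dependencies among the rows of $B$. If $\ell=0$, the MPM terminates within
$\lceil(r+1)/2\rceil$ iterations (Theorem~\ref{lower} and
Corollary~\ref{conv}).
\item No constant $t>0$ works for all $B$. For large $n$, both the MPM and
the GTM can fail with $B$ of rank five and $\ell^2=O(\log^7n/n)$
(Theorem~\ref{upper}).
\end{itemize}

The closest earlier bounds are Rump's comparison of the Perron root with
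the sign-real spectral radius \cite{Rump} and its recent sharpening by
Zhang \cite{Zhang}. For nonsingular $B$, Zhang's theorem gives
$\rho(|BA^{-1}|)\le n\ell$, which is better than our bound in that case.
This deduction needs all $2^n$ sign patterns of $Bx$ to occur, and its
conclusion is false for singular $B$ (Example~\ref{ex1}). Like Rump, we
estimate cycle products, but we may use only the sign patterns that occur.

Whether stable Jacobians force global convergence is known as the discrete
Markus--Yamabe problem. The answer is positive for triangular maps
\cite{CGM} and negative for polynomial maps in dimension at least three
\cite{CEGHM}. Those counterexamples do not apply to \eqref{ngave}, whose
nonlinearity is even, positively homogeneous and piecewise linear. We know
of no earlier NGAVE with an arbitrarily small local factor on which the
iteration fails. Table~\ref{tab} compares the results.

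Section 2 fixes the notation and collects auxiliary facts. Section 3
contains the lower bound and the construction. Section 4 gives two small
examples, and Section 5 lists what remains open.

\begin{table}[htbp]
\centering\small
\caption{Conditions for the global convergence of the MPM}\label{tab}
\begin{tabular}{lll}
\hline
Source & Matrix $B$ & Result\\ \hline
Kumar and Dhar \cite{KD} & arbitrary & \eqref{kd} suffices\\
Deduced from Zhang \cite{Zhang} & nonsingular & $\ell<1/n$ suffices\\
Corollary~\ref{conv} & rank $r$ & $\ell<(2n\chi)^{-C_r}$ suffices\\
Theorem~\ref{upper} & rank $5$ & failure with $\ell^2=O(\log^7n/n)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
We use the following notation.
\begin{itemize}
\item $\rho$ is the spectral radius, $\|\cdot\|$ is the $2$-norm, and
$e_1,e_2,\dots$ are the standard basis vectors.
\item $b_1^T,\dots,b_m^T$ are rows of $B$, one from each class of
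proportional nonzero rows. Collecting the terms in each class defines
vectors $a_i$ with
\[
A^{-1}|Bx|=\sum_{i=1}^m a_i|b_i^Tx|,\qquad
J(x)=\sum_{i=1}^m\sigma_i(x)a_ib_i^T,\qquad \sigma_i(x)=\sign(b_i^Tx).
\]
The \emph{reduced matrix} is $S=(s_{ij})$, where $s_{ij}=b_i^Ta_j$. The
triangle inequality and the identity $\rho(XY)=\rho(YX)$ give
$\ell\le\rho(|S|)\le\rho(|A^{-1}||B|)$.
\item The edge $j\to i$ has weight $s_{ij}$. A closed walk
$\gamma=(i_1,\dots,i_k)$ has weight
$\wt(\gamma)=s_{i_2i_1}s_{i_3i_2}\cdots s_{i_1i_k}$. We write $\zeta_k$ for
the maximum of $|\wt(\gamma)|^{1/k}$ over closed walks of length $k$.
\item $\chi=\chi(B)\ge1$ is the least number with the following property:
whenever a row of $B$ is a combination of linearly independent rows, every
nonzero coefficient has modulus in $[1/\chi,\chi]$. This is the circuit
imbalance measure \cite{ENV}. If $B$ has rank $r$ and integer entries
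bounded by $n$, Cramer's rule gives $\chi\le r!\,n^r$.
\end{itemize}

An iteration of the GTM \cite{KD} applies twice to $x_k$ the map
\begin{equation}\label{gtm}
x\mapsto x-(A-D(Bx_k)B)^{-1}(Ax-|Bx|-d)=x-(I-J(x_k))^{-1}(x-P(x)).
\end{equation}

\begin{theorem}[\cite{FP}]\label{scaling}
If $\zeta=\max_k\zeta_k>0$, there is a positive diagonal matrix $T$ such
that every entry of $T^{-1}ST$ has modulus at most $\zeta$.
\end{theorem}

\begin{theorem}[{\cite[Section 2.3]{Scholtes}}]\label{open}
A continuous piecewise affine map $\mathbb R^n\to\mathbb R^n$ whose pieces
all have positive determinant is open.
\end{theorem}

The next lemma is a standard consequence of degree theory.

\begin{lemma}\label{unique}
If $\ell<1$, then \eqref{ngave} has a unique solution for every $d$.
\end{lemma}
\begin{proof}
For $0\le t\le1$, the pieces of $F_t(x)=x-tA^{-1}|Bx|$ are the matrices
$I-tJ(x)$ with $x$ regular. They have positive determinant. So $F_t$
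vanishes only at $0$, and $F_1$ is proper and has degree one. It is
therefore surjective, and almost every point has exactly one preimage. By
Theorem~\ref{open}, a point with two preimages would have a neighborhood
of such points.
\end{proof}

Our examples are given by maps $f(w)=M|Ew|$ on $\mathbb R^r$. After padding
with zeros, assume $M,E^T\in\mathbb R^{r\times(n-r)}$, and set
\begin{equation}\label{embed}
A=\begin{bmatrix}I&-M\\0&I\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\E&0\end{bmatrix}.
\end{equation}
Let $w$ and $c$ consist of the first $r$ components of $x$ and $A^{-1}d$.
Then $P$ acts on $w$ by $w\mapsto f(w)+c$. The matrix $J(x)$ is block lower
triangular, with diagonal blocks $MD(Ew)E$ and $0$. Thus $\ell$, and the
action of both methods on $w$, can be computed from $f$ alone.

\section{Main Results}
We first bound the local factor from below and derive a sufficient
condition for convergence. We then construct the equations on which the
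methods fail.

\subsection{A Lower Bound on the Local Factor}
Let $B$ have rank $r$, and put $\Lambda=2n\chi$. In this subsection,
$O_*(X)$ denotes a quantity of norm at most $\Lambda^CX$, where $C$ depends
only on $r$. A number is called \emph{large} if it exceeds a suitably
chosen power $\Lambda^C$ of this kind.

For regular $x$, the matrix $J(x)$ has at most $r$ nonzero eigenvalues.
Hence
\begin{equation}\label{trace}
\tr J(x)^k=\sum_{\gamma=(i_1,\dots,i_k)}
\sigma_{i_1}(x)\cdots\sigma_{i_k}(x)\wt(\gamma),
\qquad |\tr J(x)^k|\le r\ell^k .
\end{equation}
The signs $\sigma_i$ cannot be varied independently. To isolate terms of
\eqref{trace}, we take differences along a flag of subspaces, a device of
Varchenko and Gelfand \cite{VG}.

\begin{lemma}\label{flag}
Suppose that $b_1,\dots,b_k$ are linearly independent. Let $F$ be the set
of indices $i$ with $b_i$ in their span, and write
$b_i=\sum_q\beta_{iq}b_q$ for $i\in F$. Fix any linear order on
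$\{1,\dots,k\}$, and let $\first(i)$ be the first $q$ with
$\beta_{iq}\ne0$. Then
\[
\Big|\sum_\gamma\wt(\gamma)\prod_{i\in\gamma}
\sign\beta_{i,\first(i)}\Big|\le r\ell^k,
\]
where $\gamma$ runs over the closed walks $(i_1,\dots,i_k)$ in $F$ for which
$\first(i_1),\dots,\first(i_k)$ are distinct.
\end{lemma}
\begin{proof}
Choose $v_0$ orthogonal to $b_1,\dots,b_k$ with $b_i^Tv_0\ne0$ for all
$i\notin F$. Choose $v_1,\dots,v_k$ dual to $b_1,\dots,b_k$, and let
$\pi(q)$ be the position of $q$ in the order. For
$\varepsilon\in\{\pm1\}^k$ and small $\delta>0$, the point
$x=v_0+\sum_q\varepsilon_q\delta^{\pi(q)}v_q$ is regular. For $i\in F$ we
have $\sigma_i(x)=\varepsilon_{\first(i)}\sign\beta_{i,\first(i)}$, and the
other signs do not depend on $\varepsilon$. Multiply \eqref{trace} by
$\varepsilon_1\cdots\varepsilon_k$ and average over $\varepsilon$. Exactly
the stated walks survive.
\end{proof}

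For $k=1$ the set $F$ is a singleton, so $\zeta_1\le r\ell$. Cycles of
length two can cancel in Lemma~\ref{flag} and need a separate argument.

\begin{lemma}\label{two}
If $\ell\le1$ and $\zeta_1\le1$, then $\zeta_2=O_*(1)$.
\end{lemma}
\begin{proof}
Consider a plane $V$ spanned by two of the $b_i$, say $b_1$ and $b_2$. With
$F$ as in Lemma~\ref{flag}, define for $i\in F$
\[
\alpha_i=(s_{1i},s_{2i})^T,\qquad \beta_i=(\beta_{i1},\beta_{i2})^T,\qquad
R_i=\alpha_i\beta_i^T .
\]
Then $\tr R_i=s_{ii}$ and $\tr(R_iR_j)=s_{ij}s_{ji}$. The distinct lines
$\beta_i^Ty=0$ divide $\mathbb R^2$ into sectors. On each sector, the map
$g(y)=\sum_{i\in F}\alpha_i|\beta_i^Ty|$ is linear, with matrix
$N=\sum_{i\in F}\sign(\beta_i^Ty)R_i$. Clearly $\tr N=O_*(1)$.

Apply Lemma~\ref{flag} to a basis of $V$ whose second member is $b_j$. It
bounds $2\sum_{i\in F\setminus\{j\}}\sign(\beta_i^Ty)s_{ij}s_{ji}$ for
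$y\ne0$ on line $j$. Therefore
\begin{equation}\label{adj}
\tr(NR_j)=O_*(1)\quad\text{whenever line $j$ bounds the sector of $N$.}
\end{equation}

\emph{Step 1: $\det N=O_*(1)$ on every sector.} By \eqref{adj}, $\tr N^2$
changes by $O_*(1)$ from one sector to the next. The function
$y\mapsto\det[\,y\ \ g(y)\,]$ is continuous and odd, so it vanishes at some
$y\ne0$. For a sector whose closure contains $y$, the matrix $N$ has the
real eigenvector $y$. Both its eigenvalues are then real, and
$\tr N^2\ge0$. Consequently $\tr N^2\ge-O_*(1)$ on every sector of every
plane.

Each pair of distinct indices belongs to exactly one plane. For regular
$x$, let $N_V(x)$ be the matrix of the sector of $V$ determined by $x$.
Then
\[
\sum_V\tr N_V(x)^2=\tr J(x)^2+O_*(1)=O_*(1).
\]
There are at most $n^2$ terms, and each is at least $-O_*(1)$. Hence each
is $O_*(1)$. Every sector arises from a regular $x$, and
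$2\det N=(\tr N)^2-\tr N^2$, which proves the claim.

\emph{Step 2: $s_{12}s_{21}=O_*(1)$.} By symmetry assume
$\Gamma:=|s_{21}|\ge|s_{12}|$. We may assume that $\Gamma$ is large. The
matrices on the two sides of a ray of line $1$ differ by $2R_1$. One of
them, $N$, therefore has an entry $\nu:=N_{21}$ with $|\nu|\ge\Gamma$. By
\eqref{adj}, $N_{11}s_{11}+N_{12}s_{21}=O_*(1)$, so
$N_{12}=O_*((1+|N_{11}|)/\Gamma)$. The bounds on the trace and the
determinant now give
\[
N_{11}^2=O_*\big((1+|N_{11}|)|\nu|/\Gamma\big).
\]
Thus $N_{11}=O_*(|\nu|/\Gamma)$, and
\begin{equation}\label{near}
N=\nu e_2e_1^T+O_*(|\nu|/\Gamma).
\end{equation}

Suppose that a sector is bounded by a line $j\ne1$ and that its matrix $N'$
satisfies
\begin{equation}\label{near2}
\|N'-\nu e_2e_1^T\|\le|\nu|/(4\chi^4).
\end{equation}
Put $\beta_j^\perp=(\beta_{j2},-\beta_{j1})^T$. Since
$|\beta_{j2}|\ge1/\chi$ and $\|\beta_j\|^2\le2\chi^2$, we have
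$|\beta_j^TN'\beta_j^\perp|\ge|\nu|/(2\chi^2)$. Write
$\alpha_j=\lambda\beta_j^\perp+s_{jj}\beta_j/\|\beta_j\|^2$. Then
\eqref{adj} gives $\lambda\,\beta_j^TN'\beta_j^\perp=O_*(|\nu|)$. Hence
$\lambda=O_*(1)$ and $R_j=O_*(1)$, with a bound that is the same for all
such sectors.

Start in the sector of $N$ and turn towards the opposite ray of line $1$.
Each other line is crossed once. As long as \eqref{near2} holds, a crossing
changes the matrix by $O_*(1)$. There are at most $n$ crossings and
$|\nu|\ge\Gamma$ is large, so \eqref{near} shows by induction that
\eqref{near2} holds throughout. Thus $R_j=O_*(1)$ for all $j\ne1$. Now
\eqref{adj} with $j=2$ gives $s_{12}s_{21}=\tr(R_1R_2)=O_*(1)$. The pair of
indices was arbitrary, so the lemma follows.
\end{proof}

\begin{lemma}\label{three}
Let $3\le k\le r$. If $\ell,\zeta_1,\dots,\zeta_{k-1}\le1$, then
$\zeta_k=O_*(1)$.
\end{lemma}
\begin{proof}
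Put $\zeta=\zeta_k$ and assume that $\zeta$ is large. A closed walk
attaining $\zeta$ has distinct vertices, since otherwise it splits into
shorter closed walks. Label it $1\to2\to\dots\to k\to1$, with indices
modulo $k$. Choose $t_q>0$ such that $|s_{q+1,q}|t_q/t_{q+1}=\zeta$ for
all $q$, and let $H=(s_{pq}t_q/t_p)_{p,q\le k}$.

If $p\ne q+1$, the edge $q\to p$ and the path $p\to\dots\to q$ along the
cycle form a closed walk shorter than $k$. So $|H_{pq}|\le1$. Hence
\begin{equation}\label{H}
H=\zeta\Pi+O_*(1),\qquad\text{where }\Pi e_q=\pm e_{q+1}.
\end{equation}
In particular, $H$ is nonsingular and $b_1,\dots,b_k$ are linearly
independent. With $F$ and $\beta_{iq}$ as in Lemma~\ref{flag}, define for
$i\in F$ the $k\times k$ matrix
\[
R^i=(s_{pi}\beta_{iq}t_q/t_p)_{p,q}.
\]
It has rank at most one and trace $s_{ii}$. A closed walk
$(i_1,\dots,i_k)$ in $F$ has weight $\tr(R^{i_k}\cdots R^{i_1})$.

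\emph{Step 1: the entries of $R^i$.} Put $Y=R^iH(\zeta\Pi)^{-1}$, so that
$|Y_{p,q+1}|=|s_{pi}s_{iq}|t_q/(\zeta t_p)$. Let $q+1=p+j$ with
$1\le j\le k-1$. The closed walk $q\to i\to p\to\dots\to q$ has length
$j+1$, and its weight has modulus $|Y_{p,p+j}|\zeta^j$. Therefore
\[
|Y_{p,p+j}|\le\zeta^{-j}\quad(1\le j\le k-2),\qquad |Y_{p,p-1}|\le\zeta .
\]
As $Y$ has rank at most one and $k\ge3$, we get
$|Y_{pp}Y_{qq}|=|Y_{pq}Y_{qp}|\le1$ for $p\ne q$. So at most one diagonal
entry exceeds $1$ in modulus, and $y=\max_p|Y_{pp}|$ satisfies
$y\le|\tr Y|+k$. By \eqref{H},
\[
R^i=Y\big(I+O_*(1/\zeta)\big)=Y+O_*(1+y/\zeta).
\]
Since $|\tr R^i|\le1$, it follows that $y=O_*(1+y/\zeta)$, and hence
$y=O_*(1)$. We conclude that
\begin{equation}\label{R}
R^i_{q+1,q}=O_*(\zeta),\qquad R^i_{pq}=O_*(1)\quad(p\ne q+1).
\end{equation}

\emph{Step 2: the choice of the flag.} Order $\{1,\dots,k\}$ by increasing
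$t_q$, breaking ties arbitrarily. Let $\last(i)$ be the last $q$ with
$\beta_{iq}\ne0$. If $\beta_{iq}\ne0$ and $q\ne q':=\last(i)$, then
$t_q\le t_{q'}$, and \eqref{R} gives
\[
|R^i_{q+1,q}|\le\chi^2|R^i_{q+1,q'}|=O_*(1).
\]
Thus all entries of $R^i$ are $O_*(1)$, except possibly the one in position
$(\last(i)+1,\last(i))$. Expanding the trace, we see that a closed walk
$(i_1,\dots,i_k)$ in $F$ has weight $O_*(\zeta^{k-1})$ unless
$(\last(i_1),\dots,\last(i_k))$ is a rotation of $(1,\dots,k)$.

Suppose that such an exceptional walk occurs in Lemma~\ref{flag}. Then both
$\first$ and $\last$ map its vertices bijectively onto $\{1,\dots,k\}$.
Since $\first(i)$ never comes after $\last(i)$, the two maps agree on the
walk. Each of its vectors $b_i$ is then proportional to $b_{\last(i)}$,
which means that $i=\last(i)$. So the walk is a rotation of the original
cycle.

These $k$ rotations have equal weight and enter the sum with the same sign.
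There are at most $n^k$ other walks. Lemma~\ref{flag} therefore gives
$k\zeta^k\le r+O_*(\zeta^{k-1})$, that is, $\zeta=O_*(1)$.
\end{proof}

\begin{theorem}\label{lower}
For each $r\ge1$ there is a constant $C_r$ such that, for every nonsingular
$A$ and every $B$ of rank $r$,
\begin{equation}\label{main}
(2n\chi(B))^{-C_r}\rho(|S|)\le\ell(A,B)\le\rho(|S|).
\end{equation}
\end{theorem}
\begin{proof}
Only the first inequality remains to be proved. Both sides are homogeneous
in $A^{-1}$, so it suffices to show that $\ell\le1$ implies
$\rho(|S|)=O_*(1)$. Homogeneity also turns Lemmas~\ref{two} and~\ref{three}
into
\[
\zeta_k=O_*(\max\{\ell,\zeta_1,\dots,\zeta_{k-1}\})\qquad(2\le k\le r).
\]
As $\zeta_1\le r\ell$, we obtain $\zeta_1,\dots,\zeta_r=O_*(1)$. After
dividing $S$ by a power of $\Lambda$, we may assume that these numbers are
at most $1$.

Let $\zeta=\max_k\zeta_k$. We claim that $\zeta\le(r+1)!$, and may suppose
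$\zeta>1$. Scale $S$ as in Theorem~\ref{scaling}. Every edge of a cycle
attaining $\zeta$ then has modulus $\zeta$. Follow this cycle along
vertices $i_0\to\dots\to i_{r+1}$, and consider the matrix
$(s_{i_{p+1}i_q})_{0\le p,q\le r}$. It is singular, because $S$ has rank at
most $r$. Its diagonal entries have modulus $\zeta$. An entry with $q>p$
closes a walk of length $q-p\le r$, so it has modulus at most $1$. Every
term of the determinant other than the diagonal one contains such an entry.
Hence $\zeta^{r+1}\le(r+1)!\,\zeta^r$, as claimed.

Finally, $\rho(|S|)\le n\zeta$. This follows from Theorem~\ref{scaling} if
$\zeta>0$, and $|S|$ is nilpotent if $\zeta=0$.
\end{proof}

\begin{corollary}\label{conv}
Let $B$ have rank $r$, and suppose that $\ell<(2n\chi(B))^{-C_r}$. Then,
for every $d$ and $x_0$, the MPM converges to the unique solution of
\eqref{ngave}. If $\ell=0$, it reaches the solution within
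$\lceil(r+1)/2\rceil$ iterations.
\end{corollary}
\begin{proof}
By Theorem~\ref{lower}, $\rho(|S|)<1$. The map $P$ acts on
$z=(b_i^Tx)_{i\le m}$ by $z\mapsto S|z|+\text{const}$, which is a
contraction in a weighted maximum norm. Since $P(x)$ depends only on $z$,
the first assertion follows.

If $\ell=0$, then $\rho(|S|)=0$, so the nonzero edges form no cycle. Along
a path $i_1\to\dots\to i_k$ of nonzero edges, the vector $a_{i_{q-1}}$ is
orthogonal to $b_{i_1},\dots,b_{i_{q-1}}$ but not to $b_{i_q}$. Thus
$b_{i_1},\dots,b_{i_k}$ are linearly independent, and $k\le r$. Every
product of $r+1$ matrices $a_ib_i^T$ therefore vanishes. Since
$P(x)-P(y)=\sum_i\theta_ia_ib_i^T(x-y)$ for suitable $\theta_i\in[-1,1]$,
the iterate $P^{r+1}$ is constant.
\end{proof}

\subsection{Failure with a Small Local Factor}
In this subsection $n$ is sufficiently large, and the constants in
$O(\cdot)$ are absolute. Put
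\[
K=\lceil\log_2n\rceil,\qquad N=\lfloor n/(4K)\rfloor,\qquad \eta=K^3/N .
\]
We need a sum of absolute values that behaves like a bump function on the
plane. Averaging ridge functions over all directions is a known way to
produce radial bumps; see, for example, \cite{OWSS}. Here we also need a
small gradient on the whole exterior of the bump, using few terms.

\begin{lemma}\label{bump}
There is a function
\[
\phi(u,s)=\frac1N\sum_{j=0}^{K-1}\sum_{l=0}^{N-1}
\alpha_j\,|\omega_l^Tu-\tilde\tau_js|,\qquad u\in\mathbb R^2,\ s\in\mathbb R,
\]
in which $N\omega_l$ and $N\tilde\tau_j$ have integer entries bounded by
$N$, with the properties below. Here $\nabla\phi$ is the termwise gradient
in $u$, taken with $\sign0=0$.
\begin{enumerate}
\item[(a)] $\nabla\phi=O(K^3)$ everywhere.
\item[(b)] If $\|u\|\ge|s|/2$, then $\phi=O(\eta\|u\|)$ and
$\nabla\phi=O(\eta)$.
\item[(c)] If $s=1$ and $\|u\|\le1/(16K)$, then $\phi=1+O(\eta)$ and
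$\nabla\phi=O(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $h=\pi/(4K)$, $\theta_j=(2j+1)h$, and
\[
\tau_j=\tfrac14\sin\theta_j,\qquad
\alpha_j=\frac{16(-1)^j\sin2\theta_j}{\sec h-\sec3h}.
\]
Then $1/(8K)\le\tau_j\le1/4$. We claim that
\begin{equation}\label{moments}
\sum_j|\alpha_j|\le7K^3,\qquad \sum_j\alpha_j\tau_j=1,\qquad
\sum_j\alpha_j\tau_j^{2q}=0\quad(0\le q\le K-2).
\end{equation}
The first relation follows from $\sec3h-\sec h\ge4h^2$. For the second,
telescoping gives $\sum_j(-1)^j\cos((2j+1)z)=\frac12\sec z$ for $z=h$ and
$z=3h$. Combine this with
$2\sin2\theta\sin\theta=\cos\theta-\cos3\theta$.

For the third, note that the numbers $\xi_j=\cos2\theta_j$ are the zeros of
the Chebyshev polynomial $T_K$, and that $\alpha_j$ is proportional to
$1/T_K'(\xi_j)$. So the $\alpha_j$ are proportional to the weights of a
divided difference of order $K-1$. They annihilate all polynomials in
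$\xi_j$ of degree at most $K-2$, and $\tau_j^2=(1-\xi_j)/32$.

With $\omega(\theta)=(\cos\theta,\sin\theta)^T$ and $R=\|u\|$, define
\[
\psi(u,s)=\sum_j\frac{\alpha_j}{2\pi}\int_0^{2\pi}
|\omega(\theta)^Tu-\tau_js|\,d\theta .
\]
In the region of (c), the forms inside the absolute values are at most
$-1/(16K)$. Hence $\psi=1$ and $\nabla\psi=0$ there.

In the region of (b) we may assume $R>0$. Then $z_j=\tau_js/R$ satisfies
$|z_j|\le1/2$, and integration gives
\[
\psi=\frac{2R}\pi\sum_j\alpha_j\Big(\sqrt{1-z_j^2}+z_j\arcsin z_j\Big),
\qquad
\nabla\psi=\frac{2u}{\pi R}\sum_j\alpha_j\sqrt{1-z_j^2}.
\]
Both functions of $z_j$ are even power series with coefficients bounded by
$1$. By \eqref{moments}, the terms of degree less than $2K-2$ cancel. Thus
$\psi/R$ and $\nabla\psi$ are $O(K^34^{-K})=O(\eta)$.

Now obtain $\omega_l$ and $\tilde\tau_j$ by rounding $\omega(2\pi l/N)$ and
$\tau_j$ to the nearest multiples of $1/N$. On the arc
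$2\pi l/N\le\theta<2\pi(l+1)/N$ we have $\omega_l-\omega(\theta)=O(1/N)$,
and the forms $\omega_l^Tu-\tilde\tau_js$ and $\omega(\theta)^Tu-\tau_js$
differ by $O((R+|s|)/N)$. Hence $\phi-\psi=O(\eta(R+|s|))$.

In the region of (c), the two forms have the same sign. In the region of
(b), their signs can differ only where
$\cos(\theta-\arg u)=z_j+O(1/N)$. Since $|z_j|\le1/2$, these $\theta$ form
a set of measure $O(1/N)$. In both regions we obtain
$\nabla\phi-\nabla\psi=O(\eta)$. This proves (b) and (c), and (a) follows
from \eqref{moments}.
\end{proof}

We place three such bumps along three disjoint lines in $\mathbb R^3$. Each
bump points in the direction of its own line, so its Jacobian is nilpotent.
Together, the bumps move a point from one line to the next.

\begin{theorem}\label{upper}
For all sufficiently large $n$, there are a nonsingular $A$ and a matrix
$B$ of rank five, with integer entries bounded by $n$, such that:
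\begin{enumerate}
\item[(i)] $\rho\big((A^{-1}D(Bx)B)^2\big)=O(\log^7n/n)$, uniformly in
$x\in\mathbb R^n$;
\item[(ii)] the NGAVE \eqref{ngave} has a unique solution for every $d$;
\item[(iii)] for some $d$, neither the MPM nor the GTM converges from
$x_0=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $w=(v_1,v_2,v_3,s,t)$, and take indices $q\in\{1,2,3\}$ modulo $3$.
Put $u_q=(v_q-s,\,v_{q-1})^T$ and
\[
f(w)=\phi(u_1,s)e_2+\phi(u_2,s)e_3+\phi(u_3,s)e_1+(|t|-|s|)e_1+|t|e_4 .
\]
This map contains $3KN+2\le n-5$ absolute values. After multiplying the
forms in $\phi$ by $N$, we can write $f(w)=M|Ew|$, where $E$ has integer
entries bounded by $2N\le n$. Since $\omega_0=(1,0)^T$, the matrix $E$ has
rank five. Define $A$ and $B$ by \eqref{embed}.

(i) The fourth component of $f$ depends only on $t$, and the fifth is zero.
So the nonzero eigenvalues of $J(x)$ are those of the $3\times3$ block $G$
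belonging to $v$. This block has zero diagonal, because $u_q$ does not
involve $v_{q+1}$.

At most one $q$ satisfies $\|u_q\|<|s|/2$. Indeed, if $q$ and $q+1$ both
did, we would have $|v_q-s|<|s|/2$ and $|v_q|<|s|/2$. By
Lemma~\ref{bump}, one row of $G$ is $O(K^3)$ and the other two are
$O(K^3/N)$. Divide that row by $\sqrt N$ and multiply the corresponding
column by $\sqrt N$. This similarity makes all entries $O(K^3/\sqrt N)$.
Therefore $\rho(G)^2=O(K^6/N)=O(\log^7n/n)$.

(ii) This follows from (i) and Lemma~\ref{unique}.

(iii) Take $d=e_5$, so that $c=e_5$. Two Picard steps send $w=0$ first to
$e_5$ and then to $e_1+e_4+e_5$. Since $J(0)=0$, this is the first iterate
of both methods. It lies in $U_1$, where
\[
U_q=\{w:\ s=t=1,\ \|v-e_q\|\le1/(16K)\},\qquad q=1,2,3.
\]
On $U_q$, part (c) of Lemma~\ref{bump} applies to $u_q$, and part (b)
applies to the other two arguments. Hence $G=O(\eta)$ there. A Picard step
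keeps $s=t=1$ and sends $v$ to $v'=e_{q+1}+O(\eta)$.

Consider a half step \eqref{gtm} from a point of $U_q$, with the Jacobian
taken at a point of $U_1\cup U_2\cup U_3$. It also keeps $s=t=1$, and it
sends $v$ to
\[
v-(I-G)^{-1}(v-v')=e_{q+1}+O(\eta).
\]
As $K\eta\to0$, every half step of either method leads from $U_q$ into
$U_{q+1}$. Both sequences of iterates therefore visit three disjoint
compact sets in turn, and neither converges.
\end{proof}

\begin{corollary}\label{threshold}
Fix $r\ge5$. Consider all pairs in which $A$ is nonsingular and $B$ has
rank at most $r$ and integer entries bounded by $n$. Let $t_r(n)$ be the
supremum of those $t$ for which $\ell^2<t$ guarantees that the MPM converges
to a solution for all $d$ and $x_0$. Then, for all sufficiently large $n$,
\[
n^{-C_r'}\le t_r(n)\le C\,\frac{\log^7n}{n},
\]
where $C_r'$ depends only on $r$ and $C$ is absolute.
\end{corollary}
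\begin{proof}
The lower bound follows from Corollary~\ref{conv} and $\chi\le r!\,n^r$.
The upper bound follows from Theorem~\ref{upper}.
\end{proof}

\begin{remark}
The variable $t$ serves only to lead the zero vector into $U_1$. Delete it
and the last two terms of $f$, and take $c=e_4$. This gives an example of
rank four on which both methods fail from $w=e_1+e_4$.
\end{remark}

\section{Examples}
The first example shows why proportional rows must be merged in
Theorem~\ref{lower}. The second shows that $\chi$ cannot be omitted from
\eqref{main}.

\begin{example}\label{ex1}
Let $A=I$ and $B=L\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$ with $L>0$. Then
$S=0$ and $\ell=0$, so the MPM ends after one iteration. However,
$\rho(|BA^{-1}|)=\rho(|A^{-1}||B|)=2L$.
\end{example}

\begin{example}\label{ex2}
Let $L\ge1$ and $0<\varepsilon<1/2$, and put
\[
g(s,t)=\max\{0,\varepsilon|s|-L|t|\}
=\tfrac12|Lt+\varepsilon s|+\tfrac12|Lt-\varepsilon s|-L|t| .
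\]
By \eqref{embed}, the map $f(w)=(g(w_1,w_2),g(w_2,w_1))^T$ defines an NGAVE
with $n=8$ and $r=2$. The nonzero linear pieces of $f$ are
\[
\begin{bmatrix}\pm\varepsilon&\pm L\\0&0\end{bmatrix}
\text{ on }W_1=\{L|w_2|\le\varepsilon|w_1|\},\qquad
\begin{bmatrix}0&0\\\pm L&\pm\varepsilon\end{bmatrix}
\text{ on }W_2=\{L|w_1|\le\varepsilon|w_2|\}.
\]
Thus $\ell=\varepsilon$. The terms $|w_1|$ and $|w_2|$ form a cycle of
weight $L^2$, so $\rho(|S|)\ge L$. The ratio $\rho(|S|)/\ell$ is therefore
unbounded in a fixed dimension.

Choose $c$ so that $w\mapsto f(w)+c$ sends a regular point of $W_1$ to a
regular point of $W_2$. One MPM iteration then has a Jacobian with
eigenvalue $\pm L^2$, so it is not a contraction in any norm.

Nevertheless, for every $c$, two MPM iterations act on $w$ with Lipschitz
constant at most $2\varepsilon L^3$ in the maximum norm. By continuity it
suffices to prove this for $c\ne0$. The matrix of each affine piece is a
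product of four pieces of $f$, taken along Picard iterates
$w^0,\dots,w^3$. The bound is immediate if one factor is zero or if two
consecutive factors belong to the same $W_i$. Otherwise, by symmetry,
$w^0,w^2\in W_1$ and $w^1,w^3\in W_2$. Then $w^1_2=w^3_2=c_2$ and
$w^2_1=c_1$. Since $0\le g(s,t)\le\varepsilon|s|$, the conditions
$w^2\in W_1$ and $w^3\in W_2$ give
\[
L(1-\varepsilon)|c_2|\le\varepsilon|c_1|,\qquad
L(1-\varepsilon)|c_1|\le\varepsilon|c_2| .
\]
These force $c=0$, a contradiction. Hence the MPM converges for all $d$ and
$x_0$ when $2\varepsilon L^3<1$, although the left side of \eqref{kd} is at
least $L^2$.
\end{example}

\section{Conclusions}
When $B$ may be singular, condition \eqref{kd} cannot be replaced by any
positive constant bound on the local factor of the MPM, even for uniquely
solvable equations with $B$ of rank five. A local factor of zero always
suffices, and each $B$ has a positive threshold that is valid for all
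nonsingular $A$. For integer matrices with entries bounded by $n$ and rank
at most a fixed $r\ge5$, the best threshold is polynomially small in $n$.

The exponents in Corollary~\ref{threshold} do not match, and $C_r'$ grows
with the rank. The construction is asymptotic, and it does not cover
nonsingular $B$ or ranks two and three. It also remains open whether the
dependence on $\chi$, which is necessary in Theorem~\ref{lower}, can be
removed from Corollary~\ref{conv}.

\end{document}
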